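\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bz}{\bs{z}}
\newcommand{\be}{\bs{e}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Stable Near-best Projection onto the Non-convex $\ell_p$ Quasi-norm Ball with Dimension-free Constants}
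\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $0<p<1$ and $n\geq2$, the Euclidean projection onto the $\ell_p$ quasi-norm ball in $\R^n$ is discontinuous, and so is every rule that returns a stationary point of the projection problem. We show that stability can be restored at the cost of a constant factor in the distance, and we determine this cost exactly. One convex subproblem yields a retraction onto the ball that is $1/\sqrt{p(2-p)}$-Lipschitz in every dimension. No dimension-free constant below $0.9$ times this value is possible. The infimum of the dimension-free approximation factors of continuous maps is an explicit number $\kappa_p$, with $\kappa_{1/2}=\sqrt5/2$. More generally, the balls of a concave sparsity penalty $\phi$ admit such maps, uniformly in dimension and radius, if and only if $\inf_{t>0}t\phi'(t)/\phi(t)>0$. The $\ell_0$, SCAD, MCP and log-sum penalties all fail this test. For the $\ell_p$ ball, a single weighted $\ell_1$ ball projection already gives weaker dimension-free constants. Under a restricted isometry condition, projected gradient descent with this $O(n)$ map recovers sparse signals at a linear rate, up to noise and slack in the radius.
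\end{abstract}

\section{Introduction}

Many methods for sparse estimation alternate a gradient step with a projection onto a constraint set. When that set is an $\ell_p$ quasi-norm ball with $0<p<1$ and radius $\gamma>0$, projecting a signal $\by\in\R^n$ means solving
\begin{equation}
\min_{\bx\in\R^n}~\frac12\norm{\bx-\by}_2^2\qquad\text{s.t.}~\norm{\bx}_p^p\leq\gamma .
\label{eq:proj}
\end{equation}

The model for this step is the projection onto the $\ell_1$ ball, which is cheap, globally optimal and nonexpansive. The last property ensures that the projection never amplifies errors in its input. It is lost for $p<1$, because a closed subset of $\R^n$ in which every point has a unique nearest point must be convex \cite{AT}. However, an outer algorithm often needs only a feasible point whose distance from $\by$ is within a constant factor of the best \cite{HIS}. This leaves room for a substitute for \eqref{eq:proj} that keeps all three properties up to constants. Since the applications are high-dimensional, the constants should not depend on $n$.

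Existing algorithms aim at minimizers or stationary points of \eqref{eq:proj}. Bahmani and Raj analyzed projected gradient descent (PGD) assuming exact projections, and asked for an efficient way to compute them \cite{BR}. Das Gupta and Kumar proposed a search over branches of the optimality conditions \cite{GK}. Won et al.\ applied bisection to the Lagrangian dual \cite{WLX}. Yang et al.\ introduced an iteratively reweighted method that solves a sequence of weighted $\ell_1$ ball projections \cite{YWW}. An et al.\ \cite{AWNZ}, whose paper is our starting point, tightened these subproblems with a surrogate due to Lu \cite{Lu} that replaces $t^p$ by a tangent line near zero. Their surrogate makes the constraint function Lipschitz. It does not make the solution a Lipschitz function of $\by$. Indeed, Lemma \ref{lem:stat} shows that no choice of stationary points is even continuous.

Stability has been studied in neighboring settings. Continuous near-best selections are a classical subject in geometric approximation theory \cite{AT}, and Cohen et al.\ made Lipschitz continuity part of the definition of nonlinear widths \cite{CDPW}. Liu and Barber found limitations of continuous thresholding operators under the $\ell_0$ constraint \cite{LB}. In the penalized formulation, the SCAD and MCP penalties were designed to have continuous thresholding rules, which the $\ell_p$ penalty lacks \cite{FL,Zhang}. We know of no earlier dimension-free stability result for the $\ell_p$ ball. Rescaling $\by$ does not give one: for $\gamma=1$ it moves $(1,\epsilon)$ by about $\epsilon^p/p$, although this point is within $\epsilon$ of the ball.

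In this paper, we determine which concave sparsity constraints admit a stable projection, and how much accuracy must be given up. We say that a map $R$ from $\R^n$ into a closed set $\cK$ has \emph{factor} $C$ if
\[
\norm{R(\by)-\by}_2\leq C\dist(\by,\cK)\qquad\text{for all }\by\in\R^n,
\]
and that it is a \emph{retraction} if it fixes every point of $\cK$. Let $C^*$ be the infimum of the factors that continuous maps can achieve for all $n$ and $\gamma$. Let $L^*$ be the corresponding infimum of the Lipschitz constants of retractions. For the $\ell_p$ ball, our main result (Theorem \ref{thm:main}) states that
\begin{equation}
\frac{0.9}{\sqrt{p(2-p)}}\leq\kappa_p=C^*\leq L^*\leq\frac1{\sqrt{p(2-p)}},
\qquad
\kappa_p^2:=1+\max_{0<\theta<1}\frac{(\theta-\theta^{1/p})^2}{\theta(1-\theta)} .
\label{eq:main}
\end{equation}
The upper bounds come from explicit maps that each solve one convex subproblem. The lower bounds are topological and hold regardless of computational cost.

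The theorem also covers every concave penalty $\phi$, with $p$ replaced by $\inf_{t>0}t\phi'(t)/\phi(t)$. When this index is positive, we find $C^*$ exactly and $L^*$ within a factor $\sqrt2$. When it is zero, as for SCAD and MCP, the best factor that holds for all radii in dimension $n\geq2$ is $\sqrt n$. The comparison between these penalties and $\ell_p$ is therefore the reverse of the one known from the penalized formulation.

The upper bounds extend to weighted, mixed and Schatten quasi-norm balls and to intersections of weighted $\ell_p$ balls. For intersections, $\kappa_p$ is also a computational barrier: under the Unique Games Conjecture, any smaller factor is NP-hard to achieve (Theorem \ref{thm:hard}). Our simplest map needs just one weighted $\ell_1$ ball projection. It has factor $1/p$, is $(2-p)/p$-Lipschitz, and can replace the exact projection in PGD under a restricted isometry condition (Theorem \ref{thm:pgd}).

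We use the following notation. Vectors are bold, $[n]=\{1,\dots,n\}$, $\be_i$ is the $i$th unit vector, and $\bs1$ is the all-ones vector. The support of $\bx$ is $\cI(\bx)$, and $\bx_{\cI}$ is $\bx$ with the entries outside $\cI$ set to zero. Absolute values, inequalities and scalar functions act on vectors entrywise, and $t_+=\max(t,0)$. The nonnegative and positive orthants are $\R^n_+$ and $\R^n_{++}$. A prime on a convex or concave function denotes its right derivative. Distances and Lipschitz constants are Euclidean, and $L_p:=1/\sqrt{p(2-p)}$.

Section 2 constructs the maps, and Section 3 bounds their Lipschitz constants and factors. Section 4 proves the lower bounds and the main theorem. Section 5 analyzes the convergence of PGD. Section 6 works through the case $p=1/2$, and Section 7 concludes.

\section{Stable projection onto the quasi-norm ball}

We first explain why stationarity has to be given up. For $\by\geq\bs0$ outside the $\ell_p$ ball, the first-order conditions for \eqref{eq:proj} used in \cite{YWW,AWNZ} are
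\begin{equation}
(y_i-x_i)x_i=\lambda px_i^p\quad(i\in[n]),\qquad\sum_{i=1}^nx_i^p=\gamma,\qquad\bx\geq\bs0,\quad\lambda\geq0 .
\label{eq:kkt}
\end{equation}

\begin{lemma}\label{lem:stat}
Let $0<p<1$ and $n\geq2$. There is no continuous map $R$ on $\{\by\in\R^n_+\mid\norm{\by}_p^p>\gamma\}$ such that $\bx=R(\by)$ always satisfies \eqref{eq:kkt} for some $\lambda$.
\end{lemma}
\begin{proof}
By scaling, take $\gamma=1$, and suppose that $R$ exists. Let $\mathcal U_i=\{\by\geq\bs0\mid y_i>1\}$. The set $\{\by\in\mathcal U_i\mid R(\by)=\be_i\}$ is closed in $\mathcal U_i$, and it contains $2\be_i$ by \eqref{eq:kkt}. To see that it is also open, let $\by$ belong to it and let $\by^k\to\by$. Then $\bx^k=R(\by^k)\to\be_i$, so $\lambda^k\to(y_i-1)/p>0$. If $x^k_j>0$ along a subsequence for some $j\neq i$, then $y_j^k=x_j^k+\lambda^kp(x_j^k)^{p-1}\to\infty$, which is impossible. Thus $\bx^k=\be_i$ for large $k$. By connectedness, $R=\be_i$ on $\mathcal U_i$. This contradicts $\mathcal U_1\cap\mathcal U_2\neq\varnothing$.
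\end{proof}

We work with a general \emph{penalty}, meaning a concave nondecreasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0$ and $\phi(t)>0$ for $t>0$. Its balls, its elasticity and its \emph{index} are
\[
\cB^n_\gamma=\Big\{\bx\in\R^n\Bigm|\sum_{i=1}^n\phi(|x_i|)\leq\gamma\Big\},\qquad
\eta(t)=\frac{t\phi'(t)}{\phi(t)}\in[0,1],\qquad p=\inf_{t>0}\eta(t).
\]
The penalty $t^p$ has index $p$. So does the surrogate of \cite{Lu,AWNZ} once its value at zero is subtracted. The $\ell_0$, capped $\ell_1$, SCAD and MCP penalties are constant for large $t$, so they have index zero. The log-sum penalty $\ln(1+t/\epsilon)$ also has index zero. In this section and the next, we assume that $p>0$ and write $\omega(t)=t/\phi(t)$.

\begin{lemma}\label{lem:phi}
The following statements hold:
\begin{enumerate}
\item $(t/s)^p\leq\phi(t)/\phi(s)\leq t/s$ for $0<s\leq t$. In particular, $\omega$ is nondecreasing and $\phi$ is a homeomorphism of $[0,\infty)$.
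\item For $t>0$, the inverse $\chi:=\phi^{-1}$ is $\omega(t)/p$-Lipschitz on $[0,\phi(t)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\phi$ is locally Lipschitz on $(0,\infty)$, integrating $p/t\leq\phi'(t)/\phi(t)\leq1/t$ gives (i). All difference quotients of $\phi$ on $[0,t]$ are at least $\phi'(t)\geq p/\omega(t)$, which gives (ii).
\end{proof}

Our construction applies to every set of the form
\begin{equation}
\cK=\{\bx\in\R^n\mid\phi(|\bx|)\in\cD\},
\label{eq:K}
\end{equation}
where $\cD\subset\R^n_+$ is closed and convex, meets $\R^n_{++}$, and is down-closed. The last condition means that $\bs0\leq\bar\bu\leq\bu\in\cD$ implies $\bar\bu\in\cD$. This class contains $\cB^n_\gamma$ and all finite intersections of weighted balls. For $\phi(t)=t^p$, it contains the unit balls of all lattice quasi-norms on $\R^n$ that are $p$-convex with constant one \cite{Kalton}, such as $\ell_r(\ell_q)$ with $q,r\geq p$.

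In the variables $\bu=\phi(|\bx|)$ the constraint is convex, and all the non-convexity lies in the objective. For $y>0$ and $0\leq x\leq y$, the cost $(y-x)^2$ becomes
\[
f_y(u):=(y-\chi(u))_+^2,\qquad u\geq0 .
\]
We keep the constraint exact and replace $f_y$ by convex surrogates built from
\[
g_y(u):=\int_u^{\phi(y)}\frac{y^2-\chi(s)^2}{s}\,ds,\qquad
q_y(u):=(y-\omega(y)u)^2,\qquad
h_y:=\text{the convex envelope of }f_y .
\]
All three are nonnegative and vanish at $\phi(y)$, and $g_y(0)=+\infty$. The functions $g_y$ and $q_y$ are strictly convex and coercive. For $g_y$, this holds because $g_y'(u)=\chi(u)\omega(\chi(u))-y^2/u$ is strictly increasing and vanishes at $\phi(y)$. Since $f_y$ vanishes beyond $\phi(y)$, its envelope may be computed on any interval $[0,N]$ with $N\geq\phi(y)$.

For $\phi(t)=t^p$ with $p<1$, the envelope replaces $f_y$ by a tangent line where $\chi(u)\leq\frac{2(1-p)}{2-p}y$ and leaves it unchanged elsewhere. It is thus a localized approximation in the spirit of \cite{AWNZ}, applied to the objective. In general, its quality is governed by the constant $\kappa=\kappa(\phi)\geq1$ defined by
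\begin{equation}
\kappa^2:=1+\sup_X\frac{\big(\E X-\chi(\E\phi(X))\big)^2}{\Var X},
\label{eq:kappa}
\end{equation}
where $X$ ranges over nonnegative random variables that take exactly two values. Theorem \ref{thm:main} will show that $\kappa$ is finite; until then we read $\kappa^{-2}$ as $0$ if it is not.

\begin{lemma}\label{lem:sandwich}
On $[0,\phi(y)]$, it holds that $p^2f_y\leq q_y\leq f_y$ and $\kappa^{-2}f_y\leq h_y\leq f_y$.
\end{lemma}
\begin{proof}
Let $x=\chi(u)\leq y$. Lemma \ref{lem:phi} gives $x\leq\omega(y)u\leq y$ and $y-x\leq(y-\omega(y)u)/p$. This proves the first claim.

For the second, $h_y\leq f_y$ by definition. Moreover, $h_y(u)=\E f_y(U)$ for some $U\in[0,\phi(y)]$ that has mean $u$ and takes at most two values. If $U$ is constant, then $h_y(u)=f_y(u)$. Otherwise let $X=\chi(U)$ have mean $\mu$ and variance $\sigma^2$. Then $x=\chi(\E\phi(X))$, and the Cauchy--Schwarz inequality gives
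\[
f_y(u)=\big((y-\mu)+(\mu-x)\big)^2\leq\big((y-\mu)^2+\sigma^2\big)\Big(1+\frac{(\mu-x)^2}{\sigma^2}\Big)\leq\kappa^2\,\E(y-X)^2=\kappa^2h_y(u).\qedhere
\]
\end{proof}

We can now state the method.

\begin{algorithm}[ht]
\caption{Stable projection onto $\cK$}\label{alg}
\begin{description}
\item[Input.] A set $\cK$ as in \eqref{eq:K} and a signal $\by\in\R^n$.
\item[Initialization.] Choose either $\psi_y=g_y$, or $\psi_y=q_y+\tau h_y$ with $\tau\geq0$.
\item[Step 1.] Find the unique solution $\bu$ of the convex subproblem
\begin{equation}
\min_{\bu}~F_{\by}(\bu):=\sum_{i\in\cI(\by)}\psi_{|y_i|}(u_i)\qquad\text{s.t.}~\bu\in\cD,\quad u_i=0~\text{ for }i\notin\cI(\by).
\tag{P}\label{eq:P}
\end{equation}
\item[Step 2.] Return $\bx$ with $x_i=\sign(y_i)\chi(u_i)$.
\end{description}
\end{algorithm}

We denote the output by $S(\by)$ for the first choice of $\psi$ and by $T_\tau(\by)$ for the second. Both maps are retractions, since for $\by\in\cK$ the point $\phi(|\by|)$ is feasible and has objective value zero. Both satisfy $|\bx|\leq|\by|$, since lowering an entry $u_i>\phi(|y_i|)$ to $\phi(|y_i|)$ keeps $\bu$ feasible and decreases the objective.

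For the $\ell_p$ ball, $S$ and $T_0$ have simple forms. The entries of $\bx=S(\by)$ solve $x_i^2+\lambda|x_i|^p=y_i^2$, where $\lambda\geq0$ is the smallest value that makes $\bx$ feasible. Here $F_{\by}$ is a multiple of the generalized Kullback--Leibler divergence between $(y_i^2)$ and $(x_i^2)$. Odell and Schlumprecht used a related entropy maximization to construct uniform homeomorphisms between spheres of Banach lattices \cite{OS}. For $T_0$, the substitution $z_i=|y_i|^{1-p}u_i$ turns \eqref{eq:P} into the Euclidean projection of $|\by|$ onto the weighted $\ell_1$ ball $\sum_{i\in\cI(\by)}|y_i|^{p-1}|z_i|\leq\gamma$. Hence
\begin{equation}
T_0(\by)_i=y_i\big(1-\lambda|y_i|^{p-2}\big)_+^{1/p},\qquad i\in\cI(\by),
\label{eq:T0}
\end{equation}
again with the smallest $\lambda\geq0$ that gives a feasible point. This takes $O(n)$ arithmetic operations, comparisons and evaluations of powers \cite{Brucker}.

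\section{Stability analysis}

In this section, we bound the Lipschitz constants and factors of $S$ and $T_\tau$. Both maps commute with sign changes, and every segment splits into finitely many pieces that each lie in a closed orthant. It is therefore enough to prove the bounds on $\R^n_+$. For $\by\geq\bs0$, any nearest point $\bv\in\cK$ satisfies $\bs0\leq\bv\leq\by$, because $\cD$ is down-closed.

The analysis of $S$ rests on a scalar inequality. Its proof combines a discrete Picone identity (see \cite{BF}) with the argument behind the Stroock--Varopoulos inequality \cite{Var}. Call a pair $(y,x)$ \emph{admissible} if $0<x\leq y$ or $x=y=0$. For $v\geq0$, define
\[
\Gamma(y,x;v):=(y^2-x^2)\Big(\frac{\phi(v)}{\phi(x)}-1\Big)\quad\text{if }x>0,\qquad\Gamma(0,0;v):=0 .
\]

\begin{lemma}\label{lem:picone}
Let $(y,x)$ and $(\bar y,\bar x)$ be admissible, and let $0\leq v\leq y$. The following statements hold:
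\begin{enumerate}
\item $p(2-p)(x-\bar x)^2\leq(y-\bar y)^2+\Gamma(y,x;\bar x)+\Gamma(\bar y,\bar x;x)$.
\item $p(2-p)\big[(y-x)^2-(y-v)^2\big]\leq(y-v)^2+\Gamma(y,x;v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By symmetry, assume that $\bar x\leq x$. If $\bar x=\bar y=0$, the right side equals $x^2$, and the claim follows from $p(2-p)\leq1$. Otherwise put $r=\phi(\bar x)/\phi(x)$. Expanding shows that the right side equals
\[
\Big(\sqrt r\,y-\frac{\bar y}{\sqrt r}\Big)^2+\big(\phi(x)-\phi(\bar x)\big)\Big(\frac{x^2}{\phi(x)}-\frac{\bar x^2}{\phi(\bar x)}\Big).
\]
Almost everywhere, $\phi'=\eta/\omega$ and $(t^2/\phi(t))'=(2-\eta)\omega$. By the Cauchy--Schwarz inequality and $p\leq\eta\leq1$, the second summand is at least
\[
\Big(\int_{\bar x}^x\sqrt{\eta(t)(2-\eta(t))}\,dt\Big)^2\geq p(2-p)(x-\bar x)^2 .
\]

(ii) The right side is nonnegative by (i) with $\bar y=\bar x=v$. This settles the case $v\leq x$, in which the left side is nonpositive. If $v>x$, then $x>0$, and Lemma \ref{lem:phi} gives
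\[
\frac{\phi(v)}{\phi(x)}-1\geq p\ln\frac vx\geq2p\,\frac{v-x}{v+x}\geq2p\,\frac{v-x}{y+x}.
\]
With $a=y-x$ and $b=y-v$, the right side of (ii) is therefore at least
\[
b^2+2pa(a-b)=(b-pa)^2+p(2-p)a^2\geq p(2-p)(a^2-b^2).\qedhere
\]
\end{proof}

Summing these inequalities over the coordinates gives our first theorem.

\begin{theorem}\label{thm:S}
Let $\phi$ have index $p>0$, and let $\cK$ be as in \eqref{eq:K}. Then $S$ is an $L_p$-Lipschitz retraction onto $\cK$ with factor $\sqrt{1+L_p^2}$.
\end{theorem}
\begin{proof}
Let $\by\geq\bs0$, $\bx=S(\by)$ and $\bu=\phi(\bx)$. Since $g_y(0)=+\infty$, each pair $(y_i,x_i)$ is admissible. For $\bv\in\cK\cap\R^n_+$, the point $\phi(\bv)_{\cI(\by)}$ is feasible for \eqref{eq:P}. The optimality of $\bu$ gives $\sum_{i\in\cI(\by)}g_{y_i}'(u_i)(\phi(v_i)-u_i)\geq0$, that is,
\begin{equation}
\sum_{i=1}^n\Gamma(y_i,x_i;v_i)\leq0 .
\label{eq:VI}
\end{equation}
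Let also $\bar\by\geq\bs0$ and $\bar\bx=S(\bar\by)$. Sum Lemma \ref{lem:picone}(i) over $i$, and apply \eqref{eq:VI} once at $\by$ and once at $\bar\by$. This gives
\[
p(2-p)\norm{\bx-\bar\bx}_2^2\leq\norm{\by-\bar\by}_2^2 .
\]
If $\bv$ is a nearest point to $\by$ in $\cK$, then Lemma \ref{lem:picone}(ii) and \eqref{eq:VI} give $\norm{\by-\bx}_2^2\leq(1+L_p^2)\norm{\by-\bv}_2^2$.
\end{proof}

To treat $T_\tau$, we need to control how $h_y$ changes with $y$. The next lemma is a version of the known fact that isotonic regression is nonexpansive in the maximum norm.

\begin{lemma}\label{lem:env}
Let $f$ and $\bar f$ be continuous on a compact interval, with convex envelopes $h$ and $\bar h$. If $f-\bar f$ is $\ell$-Lipschitz, then so is $h-\bar h$.
\end{lemma}
\begin{proof}
Take interior points $u<\bar u$. The line through $(u,h(u))$ with slope $h'(u)$ lies below $f$. It touches $f$ at some $s\leq u$, because $(u,h(u))$ is a convex combination of points on the graph of $f$. Likewise, the line through $(\bar u,\bar h(\bar u))$ with slope $\bar h'(\bar u)$ lies below $\bar f$ and touches it at some $t\geq\bar u$. Hence
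\[
h'(u)(t-s)\leq f(t)-f(s)\leq\bar f(t)-\bar f(s)+\ell(t-s)\leq(\bar h'(\bar u)+\ell)(t-s).
\]
Divide by $t-s>0$ and let $\bar u\downarrow u$ to get $h'\leq\bar h'+\ell$. The same holds with the roles exchanged. Both envelopes are continuous on the closed interval, so the claim follows.
\end{proof}

\begin{theorem}\label{thm:T}
Let $\phi$ have index $p>0$, let $\cK$ be as in \eqref{eq:K}, and let $\tau\geq0$. The retraction $T_\tau$ satisfies the following:
\begin{enumerate}
\item It has factor $\sqrt{(1+\tau)/(p^2+\tau\kappa^{-2})}$. This equals $1/p$ for $\tau=0$ and tends to $\kappa$ as $\tau\to\infty$.
\item It is Lipschitz with constant $(2-p)/p+\tau/p^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\by\geq\bs0$, let $\bx=T_\tau(\by)$, and let $\bv$ be a nearest point in $\cK$. By Lemma \ref{lem:sandwich},
\[
(p^2+\tau\kappa^{-2})\norm{\by-\bx}_2^2\leq F_{\by}(\phi(\bx))\leq F_{\by}(\phi(\bv))\leq(1+\tau)\norm{\by-\bv}_2^2 .
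\]

(ii) Fix $\rho\in(1,3/2]$, and first take $\by,\bar\by\in\R^n_{++}$ with $\rho^{-1}\leq y_i/\bar y_i\leq\rho$ for all $i$. Let $\bu$ and $\bar\bu$ solve the corresponding subproblems. Put $m_i=\max(y_i,\bar y_i)$ and $w_i=\omega(m_i)$. Then $u_i,\bar u_i\in[0,\phi(m_i)]$. For $t$ between $y_i$ and $\bar y_i$ and for $u\in[0,\phi(m_i)]$, Lemma \ref{lem:phi} gives
\[
w_i/\rho\leq\omega(t)\leq w_i,\qquad0\leq u/\phi(t)\leq3/2 .
\]
We have $q_t'(u)=2(\omega(t)^2u-t\omega(t))$, and $\omega'(t)=(1-\eta(t))\omega(t)/t$ almost everywhere. Therefore, for almost every such $t$,
\[
\Big|\frac{\partial}{\partial t}q_t'(u)\Big|=2\omega(t)\Big|(1-\eta(t))\Big(\frac{2u}{\phi(t)}-1\Big)-1\Big|\leq2(2-p)w_i .
\]
Thus $q_{y_i}-q_{\bar y_i}$ is $2(2-p)w_i|y_i-\bar y_i|$-Lipschitz on $[0,\phi(m_i)]$.

The function $x\mapsto(y_i-x)_+^2-(\bar y_i-x)_+^2$ is $2|y_i-\bar y_i|$-Lipschitz. By Lemmas \ref{lem:phi}(ii) and \ref{lem:env}, $h_{y_i}-h_{\bar y_i}$ is $(2/p)w_i|y_i-\bar y_i|$-Lipschitz on $[0,\phi(m_i)]$. Put $c=2-p+\tau/p$ and $W=\big(\sum_iw_i^2(u_i-\bar u_i)^2\big)^{1/2}$. The Cauchy--Schwarz inequality now yields
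\[
\big[F_{\by}(\bar\bu)-F_{\by}(\bu)\big]+\big[F_{\bar\by}(\bu)-F_{\bar\by}(\bar\bu)\big]\leq2cW\norm{\by-\bar\by}_2 .
\]
By optimality and the strong convexity supplied by the quadratic terms, each bracket is at least $W^2/\rho^2$. Hence $W\leq\rho^2c\norm{\by-\bar\by}_2$, and Lemma \ref{lem:phi}(ii) gives
\[
\norm{T_\tau(\by)-T_\tau(\bar\by)}_2\leq W/p\leq\rho^2(c/p)\norm{\by-\bar\by}_2 .
\]
Subdividing segments and letting $\rho\downarrow1$ shows that $T_\tau$ is $(c/p)$-Lipschitz on $\R^n_{++}$.

Finally, let $\by\geq\bs0$, and let $\by^\epsilon$ be $\by$ with its zero entries replaced by $\epsilon>0$. The corresponding solutions satisfy
\[
F_{\by}(\bu^\epsilon_{\cI(\by)})\leq F_{\by^\epsilon}(\bu^\epsilon)\leq F_{\by^\epsilon}(\bu)\leq F_{\by}(\bu)+n(1+\tau)\epsilon^2 .
\]
Strong convexity gives $\bu^\epsilon_{\cI(\by)}\to\bu$ as $\epsilon\downarrow0$, and the other entries of $\bu^\epsilon$ are at most $\phi(\epsilon)$. So $T_\tau(\by^\epsilon)\to T_\tau(\by)$, and the bound extends to $\R^n_+$.
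\end{proof}

Both theorems pass to low-rank models, including the Schatten-$p$ ball. We follow the doubly substochastic matrix argument of Andersson et al.\ \cite{ACP}.

\begin{corollary}\label{cor:schatten}
Let $\phi$ have index $p>0$, and let $R$ be $S$ or $T_\tau$ for $\cK=\cB^n_\gamma$. For a real $n\times n'$ matrix with $n\leq n'$ and thin singular value decomposition $Y=U\diag(\bs\sigma)V^{\mathrm T}$, put $R(Y)=U\diag(R(\bs\sigma))V^{\mathrm T}$. This defines a retraction onto $\{Y\mid\bs\sigma(Y)\in\cB^n_\gamma\}$ that satisfies the bounds of Theorem \ref{thm:S} or \ref{thm:T}, respectively, in the Frobenius norm.
\end{corollary}
\begin{proof}
Take a second decomposition $\bar Y=\bar U\diag(\bar{\bs\sigma})\bar V^{\mathrm T}$, and let $Q_{ij}=(U^{\mathrm T}\bar U)_{ij}(V^{\mathrm T}\bar V)_{ij}$. By the Cauchy--Schwarz inequality, every row and column of $Q$ has $\ell_1$ norm at most one. By Birkhoff's theorem, $Q=\E P$ for a random signed permutation matrix $P$. Hence, for all $\bz,\bar\bz\in\R^n$,
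\[
\norm{U\diag(\bz)V^{\mathrm T}-\bar U\diag(\bar\bz)\bar V^{\mathrm T}}_F^2=\E\norm{\bz-P\bar\bz}_2^2 .
\]
Apply this identity to $(\bs\sigma,\bar{\bs\sigma})$ and to $(R(\bs\sigma),R(\bar{\bs\sigma}))$. Since $PR(\bar{\bs\sigma})=R(P\bar{\bs\sigma})$, the Lipschitz bound follows. Taking $\bar Y=Y$ shows that $R(Y)$ is well defined. The identity also shows that the distance from $Y$ to the matrix ball is at least $\dist(\bs\sigma,\cB^n_\gamma)$, which gives the factor.
\end{proof}

\section{Optimality analysis}

We now turn to lower bounds, and allow any penalty, including those of index zero. The idea is that a continuous map must, at some input, spread the budget $\gamma$ evenly over all coordinates. Concavity makes an uneven allocation better at that same input.

We use the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma \cite{KKM}. It concerns closed subsets $\mathcal F_1,\dots,\mathcal F_n$ of a simplex with $n$ vertices. If the face spanned by each set $\cI$ of vertices is covered by $\bigcup_{i\in\cI}\mathcal F_i$, then all the $\mathcal F_i$ have a common point. For $m>0$, let
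\[
\Sigma_m=\Big\{\by\in\R^n_+\Bigm|\sum_{i=1}^ny_i=nm\Big\}.
\]

\begin{lemma}\label{lem:kkm}
Let $0<\xi<m$ and $\gamma<n\phi(\xi)$. For every continuous map $R:\R^n\to\cB^n_\gamma$, there exists $\by\in\Sigma_m$ with $\norm{R(\by)-\by}_2\geq(1-\xi/m)\norm{\by}_2$.
\end{lemma}
\begin{proof}
On $\Sigma_m$, define $\tilde R(\by)_i=\min\{(R(\by)_i)_+,y_i\}$. This map is continuous and takes values in $\cB^n_\gamma$, and $\tilde R(\by)$ is at least as close to $\by$ as $R(\by)$ is. Let
\[
\mathcal F_i=\{\by\in\Sigma_m\mid\tilde R(\by)_i=\max\nolimits_j\tilde R(\by)_j\}.
\]
These closed sets satisfy the covering condition because $\bs0\leq\tilde R(\by)\leq\by$. At a common point $\by$, we have $\tilde R(\by)=t\bs1$ with $n\phi(t)\leq\gamma$, so $0\leq t<\xi$. Since $\norm{\by}_2\geq m\sqrt n$,
\[
\norm{R(\by)-\by}_2\geq\norm{\by-t\bs1}_2\geq\norm{\by}_2-\xi\sqrt n\geq(1-\xi/m)\norm{\by}_2 .\qedhere
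\]
\end{proof}

We have no control over the location of this point, so we need good competitors for every $\by\in\Sigma_m$. They come from a rounding argument of Shapley--Folkman type \cite{AE}. Let $\phi_0(t)=\phi(t)-t\lim_{s\to\infty}\phi(s)/s$. This function is nonnegative and concave, hence nondecreasing, and $\phi_0(t)=o(t)$ as $t\to\infty$.

\begin{lemma}\label{lem:round}
Let $X$ take the two values $0\leq a<b$, with mean $\mu$ and variance $\sigma^2$. Let $\gamma=n\E\phi(X)+\phi_0(nb)$. For every $m>0$ and $\by\in\Sigma_m$, there is a random vector $\bv\in\cB^n_\gamma$ with
\[
\E\bv=\frac\mu m\by,\qquad\E\norm{\bv-\E\bv}_2^2\leq\frac{\sigma^2}{m^2}\norm{\by}_2^2 .
\]
\end{lemma}
\begin{proof}
Put $\theta=\Pr(X=b)$, $a_i=ay_i/m$, $b_i=by_i/m$ and $c_i=\phi(b_i)-\phi(a_i)$. The polytope
\[
\Big\{\bs s\in[0,1]^n\Bigm|\sum_ic_is_i=\theta\sum_ic_i\Big\}
\]
contains $\theta\bs1$, so it has a random vertex $\bs s$ with mean $\theta\bs1$. Define $v_i=a_i+s_i(b_i-a_i)$. Both moment claims follow, since $\Var s_i\leq\theta(1-\theta)$ and $\sigma^2=\theta(1-\theta)(b-a)^2$.

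It remains to check feasibility. If $s_i\in\{0,1\}$, then $\phi(v_i)=\phi(a_i)+s_ic_i$. A vertex has at most one other coordinate, and for that coordinate
\[
\phi(v_i)-\phi(a_i)-s_ic_i=\phi_0(v_i)-(1-s_i)\phi_0(a_i)-s_i\phi_0(b_i)\leq\phi_0(nb).
\]
The numbers $y_i/m$ have average one, so Jensen's inequality gives
\[
\sum_i\phi(v_i)\leq\sum_i\E\phi(Xy_i/m)+\phi_0(nb)\leq n\E\phi(X)+\phi_0(nb)=\gamma .\qedhere
\]
\end{proof}

Let $C^*(\phi)$ be the infimum of all $C$ such that every ball $\cB^n_\gamma$ admits a continuous map with factor $C$. Let $L^*(\phi)$ be the infimum of all $L$ such that every such ball admits an $L$-Lipschitz retraction. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\phi$ be a penalty with index $p\in[0,1]$. The following statements hold:
\begin{enumerate}
\item If $p>0$, then
\[
\frac{1+p}{2\sqrt p}\leq\kappa(\phi)=C^*(\phi)\leq L^*(\phi)\leq\frac1{\sqrt{p(2-p)}} .
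\]
The two outer quantities differ by a factor of at most $\sqrt2$.
\item If $\phi(t)=t^p$ with $0<p<1$, then $\kappa(\phi)=\kappa_p\geq0.9L_p$, so \eqref{eq:main} holds.
\item If $p=0$, then $C^*(\phi)=L^*(\phi)=\infty$. More precisely, for every $n\geq2$ and $C<\sqrt n$, some ball $\cB^n_\gamma$ admits no continuous map with factor $C$. Every ball $\cB^n_\gamma$ admits one with factor $\sqrt n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We first prove that $C^*\geq\kappa$ and $L^*\geq\kappa$. Both constants are at least one, and $\chi(\E\phi(X))\leq\E X$ by concavity. So it suffices to consider $X$ as in Lemma \ref{lem:round} with $\chi(\E\phi(X))<\mu$. Fix $\xi$ strictly between these two numbers. Choose $n$ so large that the radius $\gamma$ of that lemma is less than $n\phi(\xi)$.

Suppose that a continuous map $R$ into $\cB^n_\gamma$ has factor $C$. For $m>\xi$, take $\by$ from Lemma \ref{lem:kkm} and $\bv$ from Lemma \ref{lem:round}. Then
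\[
\frac{(m-\xi)^2}{m^2}\norm{\by}_2^2\leq\norm{R(\by)-\by}_2^2\leq C^2\,\E\norm{\by-\bv}_2^2\leq C^2\,\frac{(m-\mu)^2+\sigma^2}{m^2}\norm{\by}_2^2 .
\]
The choice $m=\mu+\sigma^2/(\mu-\xi)$ gives
\begin{equation}
C^2\geq\frac{(m-\xi)^2}{(m-\mu)^2+\sigma^2}=1+\frac{(\mu-\xi)^2}{\sigma^2}.
\label{eq:ratio}
\end{equation}

Suppose instead that $R$ is an $L$-Lipschitz retraction. Apply the two lemmas with $m=\mu$, so that $\E\bv=\by$. Since $R(\bv)=\bv$,
\[
\norm{R(\by)-\by}_2^2+\E\norm{\by-\bv}_2^2=\E\norm{R(\by)-R(\bv)}_2^2\leq L^2\,\E\norm{\by-\bv}_2^2 .
\]
Hence $(\mu-\xi)^2\leq(L^2-1)\sigma^2$, which is the bound \eqref{eq:ratio} for $L$. Letting $\xi\downarrow\chi(\E\phi(X))$ and taking the supremum over $X$ proves both lower bounds.

Theorem \ref{thm:S} gives $L^*\leq L_p$, so $\kappa$ is finite. Theorem \ref{thm:T} with $\tau\to\infty$ gives $C^*\leq\kappa$.

For the leftmost inequality, fix $t>0$ and write $\eta=\eta(t)$. Let $X=2t$ with probability $1/(1+\eta)$, and $X=0$ otherwise. By concavity, $\phi(2t)\leq(1+\eta)\phi(t)$, so $\chi(\E\phi(X))\leq t$. Also $\E X-t=t(1-\eta)/(1+\eta)\geq0$ and $\Var X=4t^2\eta/(1+\eta)^2$. Therefore
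\[
\kappa^2\geq1+\frac{(1-\eta)^2}{4\eta}=\frac{(1+\eta)^2}{4\eta},
\]
and we let $\eta\to p$. The last assertion follows from $(1+p)^2(2-p)\geq2$.

(ii) Let $X$ be as in \eqref{eq:kappa}, with mean $\mu$ and second moment $\nu$. H\"older's inequality gives $\E X^p\geq\mu^{2-p}/\nu^{1-p}$. Equality holds for the variable that equals $\nu/\mu$ with probability $\theta=\mu^2/\nu$ and is zero otherwise. This variable has the same mean and variance as $X$. By scale invariance, the supremum in \eqref{eq:kappa} may thus be restricted to $X\in\{0,1\}$, which gives $\kappa(\phi)=\kappa_p$.

Now take $\theta=e^{-\alpha}$ with $\alpha=p\ln4$, so that $\theta^{1/p}=1/4$. Using $1/(1-e^{-\alpha})\geq1/\alpha+1/2$ and $e^\alpha\geq1+\alpha$, we obtain
\[
\kappa_p^2\geq1+\frac{(\theta-1/4)^2}{\theta(1-\theta)}=\frac{9}{16(1-\theta)}+\frac1{16\theta}\geq\frac9{16\alpha}+\frac{11}{32}+\frac\alpha{16}\geq\frac{0.405}p+0.34+0.08p .
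\]
It follows that $p(2-p)\kappa_p^2\geq0.81+0.275p-0.18p^2-0.08p^3\geq0.81$.

(iii) Fix $M>1$. Since $p=0$, there is $t>0$ with
\[
\gamma:=(n-1)\big(1+nM\eta(t)\big)\phi(t)<n\phi(t).
\]
For a continuous map $R$ into $\cB^n_\gamma$, Lemma \ref{lem:kkm} gives $\by\in\Sigma_{Mt}$ with $\norm{R(\by)-\by}_2\geq(1-1/M)\norm{\by}_2$. By concavity, $\phi(y_i)\leq\phi(nMt)\leq(1+nM\eta(t))\phi(t)$ for all $i$. Setting a smallest entry of $\by$ to zero therefore gives a feasible point, so $\dist(\by,\cB^n_\gamma)\leq\norm{\by}_2/\sqrt n$. Thus any factor of $R$ is at least $(1-1/M)\sqrt n$, where $M$ is arbitrary. An $L$-Lipschitz retraction has factor $L+1$, so $L^*=\infty$ as well.

Conversely, let $d(\by)$ be the $\ell_\infty$ distance from $\by$ to $\cB^n_\gamma$. The map with entries $\sign(y_i)(|y_i|-d(\by))_+$ is continuous. Its value is dominated entrywise in modulus by an $\ell_\infty$-nearest point, so it is feasible. It moves $\by$ by at most $\sqrt n\,d(\by)\leq\sqrt n\dist(\by,\cB^n_\gamma)$.
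\end{proof}

For intersections of $\ell_p$ constraints, \eqref{eq:P} is a convex program with linear constraints, and it achieves every factor above $\kappa_p$. We next show that an efficient algorithm cannot be expected to do better there, even if it is discontinuous.

We use the following theorem of Bansal and Khot \cite{BK}. Assume the Unique Games Conjecture,\footnote{A proof of this conjecture has recently been announced; see the account in \cite[Section 2.2]{EGR}. We keep it as a hypothesis.} and fix $k\geq2$ and $\epsilon>0$. Then it is NP-hard to distinguish between two cases for a $k$-uniform hypergraph on $[n]$:
\begin{itemize}
\item[(Y)] There are disjoint sets $V_1,\dots,V_k$, each of size at least $(1-\epsilon)n/k$, such that every edge has at most one vertex in each of them.
\item[(N)] Every vertex cover has size at least $(1-\epsilon)n$.
\end{itemize}

\begin{theorem}\label{thm:hard}
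Assume the Unique Games Conjecture, and fix $0<p<1$ and $1\leq C<\kappa_p$. Given a rational vector $\by$, an integer $\gamma\geq1$ and a family $\mathcal E$ of subsets of $[n]$, it is NP-hard to find a point of
\[
\cK=\Big\{\bx\in\R^n\Bigm|\sum_{i\in E}|x_i|^p\leq\gamma\ \text{ for all }E\in\mathcal E\Big\}
\]
within distance $C\dist(\by,\cK)$ of $\by$.
\end{theorem}
\begin{proof}
Use the identity in \eqref{eq:ratio} with $\mu=\theta$, $\sigma^2=\theta(1-\theta)$ and $\xi=\theta^{1/p}$, for which $m>1$. By continuity, there are rationals $\theta=j/k\in(0,1)$, $m>1$ and $\epsilon>0$ such that
\begin{equation}
(1-\epsilon)(m-\theta^{1/p})^2>C^2\big(m^2-(1-\epsilon)\theta(2m-1)\big).
\label{eq:gap}
\end{equation}
Given a $k$-uniform hypergraph with edge set $\mathcal E$, take $\gamma=j$ and $\by=m\bs1$. In case (Y), the indicator vector of $V_1\cup\dots\cup V_j$ is feasible, so
\[
\dist(\by,\cK)^2\leq n\big(m^2-(1-\epsilon)\theta(2m-1)\big).
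\]
For every $\bx\in\cK$, the set $\{i\mid|x_i|\leq\theta^{1/p}\}$ is a vertex cover. In case (N), therefore, every $\bx\in\cK$ satisfies $\norm{\bx-\by}_2^2\geq n(1-\epsilon)(m-\theta^{1/p})^2$. By \eqref{eq:gap}, the distance from $\by$ to the returned point distinguishes the two cases.
\end{proof}

\section{Convergence analysis}

The application that motivates \eqref{eq:proj} in \cite{BR,AWNZ} is the recovery of a sparse signal from linear measurements. Bahmani and Raj proved linear convergence of PGD with exact projections under a restricted isometry condition \cite{BR}. We obtain a guarantee of the same type for the explicit map \eqref{eq:T0}. The argument uses the standard decomposition into blocks \cite{FR}, and we have not optimized its constants.

Let $0<p<1$ and $s\in[n]$, and let $T_0$ be the map \eqref{eq:T0} for the $\ell_p$ ball of radius $\gamma$. Let $\norm{\bz}_{(s)}$ be the largest Euclidean norm of $s$ entries of $\bz$. Let $\norm{\bz}_*$ be the infimum of $\sum_l\norm{\bz^l}_2$ over all ways of writing $\bz$ as a finite sum of $s$-sparse vectors $\bz^l$. Note that $\norm{\bz}_2\leq\norm{\bz}_*$. We fix an $s$-sparse vector $\bv$ with $\norm{\bv}_p^p\leq\gamma$, and measure the slack in the radius by
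\[
\zeta:=s^{1/2-1/p}\big(\gamma-\norm{\bv}_p^p\big)^{1/p}.
\]
The next lemma bounds the effect of a perturbation of $\bv$ in terms of its $s$ largest entries.

\begin{lemma}\label{lem:denoise}
For every $\bz\in\R^n$, it holds that $\norm{T_0(\bv+\bz)-\bv}_*\leq\frac{13}p\norm{\bz}_{(s)}+p^{1-1/p}\zeta$.
\end{lemma}
\begin{proof}
Put $\by=\bv+\bz$, $\bx=T_0(\by)$ and $G=\norm{\bz}_{(s)}$. Choose $\cI\supseteq\cI(\bv)$ with $|\cI|=s$, and let $H=\norm{\bx_{\cI}-\bv}_2$. We first show that $H\leq3G/p$. Let $t=\lambda^{1/(2-p)}$, with $\lambda$ as in \eqref{eq:T0}. Then $x_i=0$ when $|y_i|\leq t$. Otherwise Bernoulli's inequality gives $|y_i-x_i|\leq\lambda|y_i|^{p-1}/p$. In both cases $|y_i-x_i|\leq t/p$.

If $t\leq G/\sqrt s$, it follows that $H\leq G+G/p$. If $t>G/\sqrt s$, then $\bx$ has fewer than $s$ nonzero entries outside $\cI$, since $|z_i|>t$ at each of them. Let $\mathcal J=\cI\cup\cI(\bx)$. Up to an additive constant, the subproblem for $\by_{\mathcal J}$ is the subproblem for $\by$ restricted to vectors supported in $\mathcal J$. Hence $T_0(\by_{\mathcal J})=\bx$. As $T_0(\bv)=\bv$, Theorem \ref{thm:T} gives $H\leq(2/p)\norm{\bz_{\mathcal J}}_2\leq2\sqrt2\,G/p$. So $H\leq3G/p$ in either case.

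Next, the feasibility of $\bx$, the subadditivity of $\norm{\cdot}_p^p$ and H\"older's inequality give
\[
\norm{\bx_{\cI^c}}_p^p\leq\gamma-\norm{\bv}_p^p+\norm{\bx_{\cI}-\bv}_p^p\leq s^{1-p/2}(\zeta^p+H^p).
\]
Split $\cI^c$ into blocks $\cI_1,\cI_2,\dots$ of size $s$ in decreasing order of $|x_i|$; the last block may be smaller. Since $|x_i|\leq|z_i|$ outside $\cI$, we have $\norm{\bx_{\cI_1}}_2\leq G$. Also $\norm{\bx_{\cI_{l+1}}}_2\leq s^{1/2-1/p}\norm{\bx_{\cI_l}}_p$, and therefore
\[
\sum_{l\geq2}\norm{\bx_{\cI_l}}_2\leq s^{1/2-1/p}\norm{\bx_{\cI^c}}_p\leq(H^p+\zeta^p)^{1/p}\leq(1-p)^{1-1/p}H+p^{1-1/p}\zeta .
\]
The last step uses the convexity of $r\mapsto r^{1/p}$ with weights $1-p$ and $p$. Since $(1-p)^{1-1/p}\leq e<3$, we conclude that $\norm{\bx-\bv}_*\leq4H+G+p^{1-1/p}\zeta$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:pgd}
Let $\bv$ and $\zeta$ be as above. Suppose that $\big|\norm{A\bz}_2^2-\norm{\bz}_2^2\big|\leq\delta\norm{\bz}_2^2$ for all $2s$-sparse $\bz$, where $\delta\leq p/26$. Given $\bs b=A\bv+\bs r$, let $\bx^0=\bs0$ and
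\[
\bx^{k+1}=T_0\big(\bx^k+A^{\mathrm T}(\bs b-A\bx^k)\big).
\]
Then every iterate lies in the $\ell_p$ ball, and
\[
\norm{\bx^k-\bv}_2\leq2^{-k}\norm{\bv}_2+\frac{27}p\norm{\bs r}_2+2p^{1-1/p}\zeta .
\]
\end{theorem}
\begin{proof}
The argument of $T_0$ is $\bv+\bz$ with $\bz=(I-A^{\mathrm T}A)(\bx^k-\bv)+A^{\mathrm T}\bs r$. By assumption, every principal submatrix of $I-A^{\mathrm T}A$ of order at most $2s$ has spectral norm at most $\delta$. Hence
\[
\norm{\bz}_{(s)}\leq\delta\norm{\bx^k-\bv}_*+\sqrt{1+\delta}\,\norm{\bs r}_2 .
\]
Lemma \ref{lem:denoise} then gives
\[
\norm{\bx^{k+1}-\bv}_*\leq\frac12\norm{\bx^k-\bv}_*+\frac{13\sqrt{1+\delta}}p\norm{\bs r}_2+p^{1-1/p}\zeta .
\]
We iterate this bound, using $\norm{\bv}_*=\norm{\bv}_2$ and $26\sqrt{1+\delta}\leq27$.
\end{proof}

In particular, with exact measurements and $\gamma=\norm{\bv}_p^p$, the iterates converge linearly to $\bv$.

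\section{Illustrative examples}

Take $p=1/2$. Then $\kappa_{1/2}^2=1+\max_\theta\theta(1-\theta)=5/4$, and the corresponding trade-off is already visible in the plane. Let $\gamma=1$ and $\by=(3/2,3/2)^{\mathrm T}$. The boundary arc in $\R^2_+$ consists of the points $\bx=(t^2,(1-t)^2)^{\mathrm T}$ with $0\leq t\leq1$. Writing $w=t(1-t)$, we find
\[
\norm{\bx-\by}_2^2=5/2+2w+2w^2 .
\]
The nearest points are $\be_1$ and $\be_2$, so the exact projection jumps by $\sqrt2$ at $\by$. Algorithm \ref{alg} returns $(1/4,1/4)^{\mathrm T}$, at squared distance $25/8$. The ratio of the two distances is exactly $\kappa_{1/2}$.

The same arc improves the lower bound on $L^*$. An $L$-Lipschitz retraction maps the segment $[\be_1,\be_2]$ to a path in the ball of length at most $\sqrt2L$. Take absolute values, and then project onto the convex set $\{\bx\geq\bs0\mid\sqrt{x_1}+\sqrt{x_2}\geq1\}$. Neither operation increases length. The resulting path joins $\be_1$ to $\be_2$ within the boundary of that set, so it covers the arc, whose length is $1+\ln(1+\sqrt2)/\sqrt2$. Therefore
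\[
1.147<\frac1{\sqrt2}+\frac{\ln(1+\sqrt2)}2\leq L^*\leq\frac2{\sqrt3}<1.155 .
\]
Thus the Lipschitz constant of $S$ is within one percent of optimal in every dimension $n\geq2$. The example also shows that $L^*$ can be strictly larger than $C^*$. Table \ref{tab} collects the bounds.

\begin{table}[ht]
\caption{Dimension-free bounds for the $\ell_{1/2}$ quasi-norm ball}\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Map & Lipschitz constant & Factor\\
\midrule
Exact projection & discontinuous & $1$\\
$S$ & $2/\sqrt3$ & $\sqrt{7/3}$\\
$T_0$ & $3$ & $2$\\
$T_\tau$ & $3+4\tau$ & $\sqrt{20(1+\tau)/(5+16\tau)}$\\
\midrule
Lower bound for continuous retractions & $1.147$ & $\sqrt5/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Summary}

Stationary points of the $\ell_p$ ball projection problem cannot be chosen continuously, but near-best feasible points can be chosen with a Lipschitz constant that does not depend on the dimension. We obtained such points by changing variables so that the constraint becomes convex, and then minimizing a convex surrogate of the objective. A topological argument shows that this construction approaches the best dimension-free factor available to continuous maps. The same argument identifies the concave penalties of positive index as exactly those whose balls admit stable projections uniformly in dimension and radius.

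Two questions remain open. The first is the exact value of $L^*$ for the $\ell_p$ ball, which we have located only between $0.9L_p$ and $L_p$ for general $p$. The second is whether the dimension-free Lipschitz constant must diverge as the factor approaches $\kappa_p$, as our bound for $T_\tau$ does. Our results are theoretical, and we have not compared the maps numerically with reweighted methods.

\end{document}
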